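# Strong Convergence without Projections for Monotone Variational Inequalities, with Matching Complexity Bounds on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable variational inequalities on a closed convex set $C$ in a Hilbert space, with an operator that is monotone, hemicontinuous and bounded on bounded sets. We obtain the following results. (a) An inertial method that only minimizes linear functions over $C$, intersected with a ball if $C$ is unbounded, converges strongly to the solution nearest to a given point. (b) Let $C$ have diameter at most $D$ and contain that point, and let the operator have modulus of continuity $\omega$. Suppose that the operator is $\mu$-strongly monotone, or that Tikhonov regularization with parameter $\mu$ has error at most $\varepsilon/2$, where $\mu$ and $\varepsilon$ are small. A restarted version, tuned to these data, reaches distance $\varepsilon$ with $O(D^2\varepsilon^2/\delta^4)$ linear minimizations, where $\delta\omega(\delta)=\mu\varepsilon^2$. (c) In infinite dimensions this order is optimal for every $\omega$, among randomized methods whose evaluation points and output are convex combinations of the feasible points found so far.

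## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:C\to H$ is monotone. The variational inequality VI$(A,C)$ asks for $x\in C$ with

$$\langle Ax,u-x\rangle\ge0\quad\forall u\in C.\tag{1}$$

We write SOL for its solution set. Given $x_0\in H$, the goal is to approximate the nearest solution $z:=P_{\rm SOL}x_0$ in norm.

Korpelevich's extragradient method [19] uses two projections per step and a Lipschitz constant. Strongly convergent methods for uniformly continuous operators were given in [3, 18]. Shehu, Li and Dong [26, Theorem 4.6] proved strong convergence to $z$ with one projection onto $C$ per step and an inertial term. They assume that $C$ is affine, that $A$ is uniformly continuous on bounded sets, and that the inertial factors are at most some $\theta<1/3$. Their theorem gives no rate. Since their motivation is the cost of $P_C$, two questions remain. Can the last projection be removed? How much work on $C$ is needed to come within $\varepsilon$ of $z$?

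The usual substitute for $P_C$ is the minimization of a linear function over $C$ [8, 16]. For Lipschitz or specially represented operators, $O(\varepsilon^{-2})$ linear minimizations reduce a gap function to $\varepsilon$ [13, 17]. Lan [20] proved lower bounds of this order for nonsmooth and saddle-point problems; see also [10]. Hölder smooth convex minimization is treated in [24]. Finite-dimensional convergence results for variational inequalities can be found in [7, 12, 14, 25]. In Hilbert space, Díaz Millán [6] recently obtained strong convergence to $z$ without $P_C$. That method needs a Slater point and an oracle for the Minty gap, which may cost as much as a projection.

The points at which $A$ may be evaluated also matter. For nonsmooth convex minimization, the bound $O(\varepsilon^{-4})$ was improved to $O(\varepsilon^{-2})$ in [29] by evaluating subgradients outside $C$. In (1), however, $A$ is given only on $C$. For online learning with feasible decisions, regret lower bounds of order $N^{3/4}$ have recently been proved [1, 27, 30]. These concern losses that change from round to round, whereas here the operator is fixed and may be evaluated arbitrarily often.

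We answer both questions with the following results.

(a) A projection-free inertial method converges strongly to $z$ on every closed convex set $C$, provided that SOL $\neq\emptyset$ and that $A$ is hemicontinuous and bounded on bounded sets (Theorem 4.4). Its first $n$ iterations use $n+O(\log n)$ evaluations of $A$. For unbounded $C$, its linear subproblems carry a ball constraint.

(b) For bounded $C$ and every modulus of continuity, we determine up to absolute constants the number of linear minimizations needed to reach $\|x-z\|\le\varepsilon$ (Theorems 5.1 and 5.7). The answer depends on a parameter $\mu$, which is either a strong monotonicity constant or a Tikhonov parameter with error at most $\varepsilon/2$. Every such problem has a parameter of the second kind. For a $\nu$-Hölder operator with constant $L$, a set of diameter $D$, and small $\mu$ and $\varepsilon$, the number is of order
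$$D^2(L/\mu)^{4/(1+\nu)}\,\varepsilon^{-(6-2\nu)/(1+\nu)}.$$
The upper bound uses restarts with known parameters. The lower bound holds in infinite dimensions, for randomized methods that stay in the convex hull of the feasible points found.

(c) In the same model, the optimal Minty gap after $N$ linear minimizations is of order $DN^{-1/4}\omega(DN^{-1/4})$ for every modulus $\omega$. The method attains this order. It also converges strongly if we give up an arbitrarily slowly growing factor (Theorems 5.2 and 5.7).

Thus the conclusion of [26, Theorem 4.6] is obtained, by a different method, under weaker assumptions on both $C$ and $A$ and without projections. We know of no earlier matching bounds for the distance in (b), or for general moduli in (c). The Lipschitz order in (c) is the known one mentioned above.

Section 2 collects the tools, and Section 3 states the method. Strong convergence is proved in Section 4 and the complexity bounds in Section 5. Section 6 discusses limitations.

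## 2 Preliminaries

We often use the identity

$$2\langle a-b,c-b\rangle=\|a-b\|^2+\|c-b\|^2-\|a-c\|^2.\tag{2}$$

A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is non-increasing. Examples are $Lt^\nu$ with $0\le\nu\le1$, and all positive concave functions. We put $\psi(t):=t\omega(t)$. This is an increasing bijection of $(0,\infty)$, and for $s,t>0$ and $K\ge1$,

$$\omega(s)\min\{t/s,1\}\le\omega(t)\le\omega(s)\max\{t/s,1\},\qquad K\psi(t)\le\psi(Kt)\le K^2\psi(t).\tag{3}$$

**Definition 2.1.** *The mapping $A:C\to H$*

(a) *is $\mu$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ on $C$, and monotone if this holds with $\mu=0$;*

(b) *is hemicontinuous if it is weakly continuous along each segment in $C$;*

(c) *has modulus $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all distinct $x,y\in C$.*

A uniformly continuous mapping on a convex set has a concave modulus that tends to zero at zero. The following facts are classical [4, 5]. The first is Minty's lemma.

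**Lemma 2.2.** *Let $A$ be monotone and hemicontinuous.*

(a) *A point $x\in C$ lies in* SOL *if and only if $\langle Au,x-u\rangle\le0$ for all $u\in C$. In particular,* SOL *is closed and convex.*

(b) *Let $C$ be bounded. Then* SOL $\ne\emptyset$. *For each $\mu>0$, the problem* VI$(A+\mu(I-x_0),C)$ *has a unique solution $z_\mu$, and $z_\mu\to z$ strongly as $\mu\downarrow0$.*

Fix $D>0$. A *linear minimization* at $y\in C$ with cost $c\in H$ returns a minimizer of $\langle c,\cdot\rangle$ over $\{u\in C:\|u-y\|\le D\}$. If $\operatorname{diam}C\le D$, this is ordinary linear minimization over $C$. A similar local oracle appears in [9].

**Definition 2.3.** *Let $0<\delta\le D$. A point $y\in C$ is a $\delta$-projection of $p\in H$ if*

$$\langle p-y,u-y\rangle\le\delta^2\max\{1,\|u-y\|/D\}\quad\forall u\in C.\tag{4}$$

The point $P_Cp$ satisfies (4). Moreover, every $\delta$-projection satisfies

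$$\|y-u\|\le\|p-u\|+D\quad\forall u\in C.\tag{5}$$

Indeed, if $\|y-u\|>D$, then (4) gives $\|y-u\|^2\le\langle p-u,y-u\rangle+D\|y-u\|$.

The next lemma is the standard Frank–Wolfe estimate [16, 21], adapted to (4).

**Lemma 2.4.** *Let $0<\delta\le D$, $p\in H$ and $y^0\in C$. For $k=0,1,\dots$, let $v^k$ be given by a linear minimization at $y^k$ with cost $y^k-p$, and put $G_k:=\langle p-y^k,v^k-y^k\rangle$. Stop if $G_k\le\delta^2$. Otherwise set*
$$y^{k+1}:=y^k+\min\{1,G_k/D^2\}(v^k-y^k).$$
*This procedure stops at a $\delta$-projection of $p$. If $\operatorname{diam}C\le D$, it uses at most $5D^2/\delta^2$ linear minimizations.*

*Proof.* Put $\Delta_k:=\frac12\|y^k-p\|^2-\frac12\|P_Cp-p\|^2\ge0$. At a non-terminal step,
$$\Delta_{k+1}\le\Delta_k+\min_{0\le t\le1}\big(-tG_k+t^2D^2/2\big).$$
Taking $t=\delta^2/D^2$ shows that $\Delta_k$ drops by at least $\delta^4/(2D^2)$, so the procedure stops. At the last point $y$, inequality (4) holds when $\|u-y\|\le D$. For other $u$, apply this to $y+D(u-y)/\|u-y\|$.

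If $\operatorname{diam}C\le D$, then $\Delta_k\le G_k$ by convexity. The choice $t=2/(k+2)$ and induction give $\Delta_k\le2D^2/(k+2)$ for $k\ge1$. Hence $\Delta_k\le\delta^2$ after $\lfloor2D^2/\delta^2\rfloor$ steps, and at most $2D^2/\delta^2$ further non-terminal steps can follow. The total is at most $4D^2/\delta^2+1$. □

## 3 Projection-free Method with Inertia

We list the conditions on the problem and on the parameters, and then give the method.

**Assumption 3.1.**

(a) $C$ is nonempty, closed and convex.

(b) $A:C\to H$ is monotone, hemicontinuous and bounded on bounded subsets of $C$.

(c) SOL $\ne\emptyset$.

**Assumption 3.2.**

(a) $\theta_1=\theta_2=0$, $\;0\le\theta_{n+1}-\theta_n\le1/2$ for all $n$, and $\theta:=\sup_n\theta_n<\infty$.

(b) $\{\delta_n\}\subset(0,D]$ is non-increasing.

(c) $n\delta_n^2\to0$ and $n\delta_n\to\infty$.

For example, $\delta_n=Dn^{-2/3}$ is admissible. Part (a) gives $\theta_n\le(n-2)/2$ for $n\ge2$, and hence

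$$\theta_{n+1}\le n/2,\qquad n\theta_{n+1}\le(n-1)(1+\theta_n)\qquad(n\ge1).\tag{6}$$

**Algorithm 3.3.** *(Projection-free Method with Inertia)*

(S.0) Choose $x_0\in H$, $x_1\in C$ and $\lambda_0>0$. Put $y_1:=x_1$, $s_1:=0$ and $n:=1$.

(S.1) Put $\lambda:=\lambda_{n-1}$ and
$$w_n:=\frac1{n+1}x_0+\frac n{n+1}\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

(S.2) Compute a $\delta_n$-projection $y$ of $w_n-\dfrac{n\lambda Ax_n+s_n}{n+1}$, and put $x:=\dfrac{y+\theta_{n+1}x_n}{1+\theta_{n+1}}$.

(S.3) If the inequality
$$3\lambda(1+\theta_{n+1})\|Ax-Ax_n\|\le\max\{\|x-x_n\|,\delta_n\}\tag{7}$$
fails, halve $\lambda$ and return to (S.2).

(S.4) Put $\lambda_n:=\lambda$, $y_{n+1}:=y$, $x_{n+1}:=x$, and
$$\gamma_n:=n\lambda_n(1+\theta_{n+1}),\qquad s_{n+1}:=\gamma_n(Ax_{n+1}-Ax_n).$$

(S.5) Increase $n$ by one and return to (S.1).

**Remark 3.4.** (a) We call one pass through (S.2) a *trial*. It needs one new value of $A$, at a point of $C$. If $y$ is computed by Lemma 2.4, started at $x_n$, no projection is used. Section 4 applies to arbitrary $\delta_n$-projections, including exact ones.

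(b) By construction, $y_n=x_n+\theta_n(x_n-x_{n-1})$. The averaging in (S.2) is what permits an arbitrary bound $\theta$; compare the use of relaxation in [2]. We make no claim about the algorithm of [26] for $\theta\ge1/3$.

(c) The anchor is Halpern's [11], and $s_n$ is a reflection term as in [22]. The two were combined for Lipschitz operators in [15]. The slack in (7) follows the universal methods of [23, 28]. Computing projections approximately by Frank–Wolfe steps follows [7, 13, 21]. ◊

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2 (a), (b), every iteration has finitely many trials. Let $\{\ell_n\}$ be positive and non-increasing, and suppose that each trial of iteration $n$ with $\lambda\le\ell_n$ satisfies (7). Then $\lambda_n\ge\min\{\lambda_0,\ell_n/2\}$.*

*Proof.* By (5), the trial points of a fixed iteration lie in a bounded set. Thus $\|Ax-Ax_n\|$ stays bounded, and (7) holds for small $\lambda$. Either $\lambda_n=\lambda_{n-1}$, or $2\lambda_n$ was rejected and so $2\lambda_n>\ell_n$. The bound follows by induction. □

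## 4 Convergence Analysis

The analysis rests on one energy inequality. Put $\varphi(u):=\frac12\|u-x_0\|^2$, $d_n:=x_n-x_{n-1}$ and $\gamma_0:=0$. For $u\in C$, let $a_n(u):=\langle Ax_n-Au,x_n-u\rangle\ge0$, and define

$$b_n:=\frac{\|s_n\|^2}n+\frac{n\theta_n}4\|d_n\|^2,\qquad E_n(u):=\frac n2\|y_n-u\|^2-\langle s_n,y_n-u\rangle+b_n+\gamma_{n-1}a_n(u).$$

Then $E_1(u)=\frac12\|x_1-u\|^2$, and Young's inequality gives

$$E_n(u)\ge\frac n4\|y_n-u\|^2.\tag{8}$$

**Lemma 4.1.** *Let Assumptions 3.1 and 3.2 (a), (b) hold. For all $u\in C$ and $n\ge1$,*

$$\begin{aligned}&E_{n+1}(u)+n\lambda_n\langle Au,y_{n+1}-u\rangle+\varphi(y_{n+1})-\varphi(u)\\&\qquad\le E_n(u)+3n\delta_n^2\max\{1,\|y_{n+1}-u\|/D\}.\end{aligned}\tag{9}$$

*Proof.* Write $y:=y_{n+1}$, $\vartheta:=\theta_{n+1}$ and $M:=\max\{1,\|y-u\|/D\}$. Multiplying (4) by $n+1$ and using (2) twice, we get

$$\begin{aligned}&\varphi(y)-\varphi(u)+\frac{n+1}2\|y-u\|^2-\frac n2\|y_n-u\|^2+\frac n2\|y-y_n\|^2\\&\qquad+\langle n\lambda_nAx_n+s_n,y-u\rangle\le(n+1)\delta_n^2M.\end{aligned}\tag{10}$$

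Let $g:=(1+\vartheta)Ax_{n+1}-\vartheta Ax_n$. Since $y=(1+\vartheta)x_{n+1}-\vartheta x_n$, expansion gives
$$\langle g-Au,y-u\rangle=(1+\vartheta)a_{n+1}(u)-\vartheta a_n(u)+\vartheta(1+\vartheta)\langle Ax_{n+1}-Ax_n,d_{n+1}\rangle.$$
The last term is nonnegative. We also have $n\lambda_nAx_n=n\lambda_ng-s_{n+1}$, and $n\lambda_n\vartheta\le\gamma_{n-1}$ by (6) and $\lambda_n\le\lambda_{n-1}$. Therefore

$$\begin{aligned}\langle n\lambda_nAx_n+s_n,y-u\rangle\ge{}&n\lambda_n\langle Au,y-u\rangle+\gamma_na_{n+1}(u)-\gamma_{n-1}a_n(u)\\&-\langle s_{n+1},y-u\rangle+\langle s_n,y_n-u\rangle+\langle s_n,y-y_n\rangle.\end{aligned}\tag{11}$$

Next, $(1+\vartheta)d_{n+1}=(y-y_n)+\theta_nd_n$. By convexity of the squared norm,
$$(1+\vartheta)^2\|d_{n+1}\|^2\le(1+\theta_n)\big(\|y-y_n\|^2+\theta_n\|d_n\|^2\big).$$
As $\theta_n\le\vartheta$, this gives $\|y-y_n\|^2\ge(1+\vartheta)\|d_{n+1}\|^2-\theta_n\|d_n\|^2$. The test (7) gives $\|s_{n+1}\|^2/(n+1)\le\frac n9(\|d_{n+1}\|^2+\delta_n^2)$. Using $n-\vartheta\ge n/2$, we obtain

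$$\begin{aligned}\frac n2\|y-y_n\|^2+\langle s_n,y-y_n\rangle&\ge\frac n4\|y-y_n\|^2-\frac{\|s_n\|^2}n\\&\ge\Big(\frac{(n+1)\vartheta}4+\frac{n-\vartheta}4\Big)\|d_{n+1}\|^2-b_n\\&\ge b_{n+1}-b_n-\frac n9\delta_n^2.\end{aligned}\tag{12}$$

Insert (11) and (12) into (10), and use $n+1+n/9\le3n$. □

We first deduce boundedness and a lower bound on the stepsizes.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. Then $\{x_n\}$ and $\{y_n\}$ are bounded, and $n\lambda_n\to\infty$. The first $n$ iterations contain at most $n+\log_2n+O(1)$ trials.*

*Proof.* Take $u=z$ in (9) and put $t:=\|y_{n+1}-z\|$. We have $\langle Az,y_{n+1}-z\rangle\ge0$ and $\varphi(y_{n+1})-\varphi(z)\ge t^2/2-t\|z-x_0\|$. Hence
$$E_{n+1}(z)-E_n(z)\le-t^2/2+t\|z-x_0\|+3n\delta_n^2(1+t/D).$$
The right-hand side is bounded above, uniformly in $n$ and $t\ge0$. So $E_n(z)=O(n)$, and $\{y_n\}$ is bounded by (8). Each $x_n$ is a convex combination of $y_1,\dots,y_n$. Thus $\{x_n\}$ and $\{Ax_n\}$ are bounded, and so is $\{s_n/n\}$.

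By (5), the trial points of all iterations now lie in one bounded set. Hence there is $c>0$ such that (7) holds whenever $\lambda\le c\delta_n$. Lemma 3.5 and $n\delta_n\to\infty$ give $n\lambda_n\to\infty$. The number of rejected trials is $\log_2(\lambda_0/\lambda_n)\le\log_2n+O(1)$. □

**Lemma 4.3.** *Let Assumptions 3.1 and 3.2 hold. Every weak cluster point of $\bar y_n:=\frac1n\sum_{k=1}^ny_{k+1}$ lies in* SOL.

*Proof.* Fix $u\in C$ and put $\sigma_k:=k\lambda_k$. By (9) and the bounds in the preceding proof, there is $M>0$ such that, for all $k$,
$$0\le E_k(u)\le Mk,\qquad\langle Au,y_{k+1}-u\rangle\le\frac{E_k(u)-E_{k+1}(u)+M}{\sigma_k}.$$
For $k\ge2$ we have $\sigma_k^{-1}-\sigma_{k-1}^{-1}\le k^{-1}(\lambda_k^{-1}-\lambda_{k-1}^{-1})$, and the right-hand side is nonnegative. Summation by parts gives
$$\sum_{k=1}^n\frac{E_k(u)-E_{k+1}(u)}{\sigma_k}\le\frac M{\lambda_1}+M\sum_{k=2}^n\Big(\frac1{\lambda_k}-\frac1{\lambda_{k-1}}\Big)=\frac M{\lambda_n}.$$
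Since $\sigma_n\to\infty$, it follows that
$$\langle Au,\bar y_n-u\rangle\le\frac M{\sigma_n}+\frac Mn\sum_{k=1}^n\frac1{\sigma_k}\to0.$$
The set $C$ is weakly closed, so Lemma 2.2 (a) applies. □

This information about averages is enough to control the iterates themselves.

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.3 converge strongly to $z=P_{\rm SOL}x_0$.*

*Proof.* The sequence $\{\bar y_n\}$ is bounded, $\varphi$ is weakly lower semicontinuous, and $z$ minimizes $\varphi$ on SOL. By Lemma 4.3, $\liminf\varphi(\bar y_n)\ge\varphi(z)$.

Sum (9) with $u=z$. By (8), the convexity of $\varphi$ and the boundedness of $\{y_n\}$, there is $M>0$ with
$$\frac{n+1}4\|y_{n+1}-z\|^2\le E_1(z)+n\big(\varphi(z)-\varphi(\bar y_n)\big)+M\sum_{k=1}^nk\delta_k^2.$$
Divide by $n$. Since $k\delta_k^2\to0$, we obtain $y_n\to z$. Finally,
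$$\|x_{n+1}-z\|\le\frac\theta{1+\theta}\|x_n-z\|+\|y_{n+1}-z\|.$$
Taking upper limits gives $x_n\to z$. □

## 5 Complexity Bounds

In this section, Assumption 3.1 holds, $\operatorname{diam}C\le D$, $x_1=x_0\in C$, and $A$ has modulus $\omega$. Step (S.2) is carried out by Lemma 2.4, started at $x_n$. Put
$$\hat y_n:=\frac{\sum_{k=1}^nk\lambda_ky_{k+1}}{\sum_{k=1}^nk\lambda_k}.$$
Summing (9) gives

$$\Big(\sum_{k=1}^nk\lambda_k\Big)\langle Au,\hat y_n-u\rangle\le\frac{n+1}2\|x_0-u\|^2+3\sum_{k=1}^nk\delta_k^2\quad\forall u\in C.\tag{13}$$

By (3), the test (7) holds whenever

$$\lambda\le\ell_n:=\frac{\delta_n}{3(1+\theta)\omega(\delta_n)},\tag{14}$$

and $\{\ell_n\}$ is non-increasing.

We begin with the cost of a prescribed accuracy in norm.

**Theorem 5.1.** *Let $0<\varepsilon\le D$ and $0<\mu\le\omega(D)/D$, and define $\delta$ by $\delta\omega(\delta)=\mu\varepsilon^2$. Suppose that one of the following is known to hold:*

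(i) *$A$ is $\mu$-strongly monotone;*

(ii) *$\|z_\mu-z\|\le\varepsilon/2$.*

*Then a restarted form of Algorithm 3.3, with parameters depending on $\omega,D,\mu,\varepsilon$, finds $x\in C$ with $\|x-z\|\le\varepsilon$ using*
$$O\big(D^2\varepsilon^2/\delta^4\big)$$
*linear minimizations and $O\big((\varepsilon/\delta)^2\log(2D/\varepsilon)\big)$ evaluations of $A$. The implied constants are absolute.*

By Lemma 2.2 (b), every problem satisfies (ii) for all sufficiently small $\mu$.

*Proof.* Let $F:=A$ in case (i), and $F:=A+\mu(I-x_0)$ in case (ii). Since $\mu t\le\omega(t)$ for $t\le D$, the operator $F$ is $\mu$-strongly monotone with modulus $2\omega$. The same inequality gives $\psi(\delta)\le\psi(\varepsilon)$, so $\delta\le\varepsilon$. It suffices to come within $\varepsilon/2$ of the solution $z^*$ of VI$(F,C)$. Put
$$\delta_*:=\frac\delta{576},\qquad\lambda:=\frac{\delta_*}{6\omega(\delta_*)},\qquad n:=\Big\lceil\frac{50}{\lambda\mu}\Big\rceil,\qquad J:=\lceil\log_2(D/\varepsilon)\rceil.$$

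We perform stages $i=J,J-1,\dots,0$. Stage $i$ receives $a\in C$ with $\|a-z^*\|\le R:=2^i\varepsilon$. Initially $a=x_0$. The stage runs $n$ iterations of Algorithm 3.3 for $F$, with anchor and starting point $a$, zero inertia, initial stepsize $\lambda$ and constant tolerance $2^i\delta_*\le D$. It returns $\hat y_n$. By (14), no trial is rejected.

Take $u:=(\hat y_n+z^*)/2$ and $t:=\|u-z^*\|$. Then $\langle Fu,\hat y_n-u\rangle=\langle Fu,u-z^*\rangle\ge\mu t^2$, so (13) yields
$$n\lambda\mu t^2\le(R+t)^2+3n\,4^i\delta_*^2.$$
Suppose that $t>R/4$. Then $(R+t)^2<25t^2\le n\lambda\mu t^2/2$. By (3),
$$\mu t^2<\frac{6\cdot4^i\delta_*^2}\lambda=36\cdot4^i\psi(\delta_*)\le\frac{4^i\psi(\delta)}{16}=\frac{\mu R^2}{16},$$
a contradiction. Hence $\|\hat y_n-z^*\|=2t\le R/2$. This is what the next stage requires, and after stage $0$ the error is at most $\varepsilon/2$.

Finally, $n\le1+300\cdot576\,\omega(\delta)/(\mu\delta)=O(\varepsilon^2/\delta^2)$. Each stage uses $n+1$ evaluations. By Lemma 2.4, the number of linear minimizations is at most $\sum_{i\ge0}5nD^2/(4^i\delta_*^2)=O(D^2\varepsilon^2/\delta^4)$. □

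Without restarts, the method adapts to $\omega$ in terms of the Minty gap
$$\operatorname{Gap}(x):=\sup_{u\in C}\langle Au,x-u\rangle.$$

**Theorem 5.2.** *Let Assumption 3.2 (a) hold, let $\lambda_0\ge D/\omega(D)$, and let $\delta_n=D/\sqrt{nh_n}$, where $h_n\ge1$ is non-decreasing and $h_n=o(n)$. Let $N_n$ be the number of linear minimizations in the first $n$ iterations. Then, for all large $n$,*
$$\operatorname{Gap}(\hat y_n)\le133(1+\theta)\,h_n\,\psi\big(DN_n^{-1/4}\big).$$
*If $h_n\to\infty$, then in addition $x_n\to z$ and $\hat y_n\to z$ strongly.*

*Proof.* Lemma 3.5 and (14) give $\lambda_n\ge\ell_n/2$. By (13),
$$\operatorname{Gap}(\hat y_n)\le\frac{7D^2}{n\lambda_n}\le42(1+\theta)h_n\psi(\delta_n).$$
There are $\log_2(\lambda_0/\lambda_n)=O(\log n)$ rejected trials, hence at most $2n$ trials for large $n$. Lemma 2.4 then gives $N_n\le10n^2h_n$. Thus $\delta_n\le10^{1/4}DN_n^{-1/4}$, and (3) proves the bound. If $h_n\to\infty$, Theorem 4.4 applies. Then also $\hat y_n\to z$, because $\sum k\lambda_k=\infty$. □

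We turn to lower bounds, for the following class of methods.

**Definition 5.3.** *A feasible $N$-call method receives $x_0\in C$ and the numerical parameters of the problem class. It may minimize at most $N$ arbitrary linear functions over $C$. It may evaluate $A$ any finite number of times, at convex combinations of $x_0$ and the minimizers returned so far. Its output is such a combination. All its choices are measurable functions of a random seed and the information received.*

This convex hull is the largest set that the minimizations certify to lie in $C$. The methods in Theorems 5.1 and 5.2 are feasible. As usual, the rule that selects among several minimizers is part of the problem.

The next example is a chain of nearly point-like balls. A linear minimization reveals at most one new ball, and evaluations of the operator reveal none.

**Example 5.4.** Let $m>0$ be real and let $j$ be an integer with $12m\le j\le m^2$. Put
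$$n:=4j,\qquad q:=1-1/m,\qquad\rho:=\sqrt j/m\le1.$$
Given orthonormal vectors $e_0,f_0,\dots,e_n,f_n$, put $g_0:=(2f_0-e_0)/\sqrt{1-q^2}$ and, for $1\le k\le n$,
$$g_k:=qg_{k-1}+2f_k-e_k,\qquad v_k:=f_k+\frac1m\big(\sqrt{2m-1}\,e_0+e_1+\dots+e_k\big).$$
Since $1-q^2=(2m-1)/m^2$, we have $\langle g_0,v_l\rangle=-1$. Induction on $k$ gives, for $1\le k,l\le n$,

$$\langle g_k,v_l\rangle=\begin{cases}-1,&k<l,\\q^{k-l},&k\ge l,\end{cases}\qquad\langle g_k,g_l\rangle=\frac{5q^{|k-l|}}{1-q^2},\qquad\|g_k\|^2\le5m.\tag{15}$$

For $\xi\in\mathbb R^n$, write $g(\xi):=\sum\xi_kg_k$ and $v(\xi):=\sum\xi_kv_k$. If $\sum\xi_k=0$, then $-\sum_{k<l}\xi_k\xi_l=\frac12|\xi|_2^2$. In that case (15) yields

$$\langle g(\xi),v(\xi)\rangle=|\xi|_2^2+\frac12\sum_{k,l}q^{|k-l|}\xi_k\xi_l\ge|\xi|_2^2+\frac{\|g(\xi)\|^2}{10m}.\tag{16}$$

*The set.* Put $\eta_k:=(8n)^{k-n-2}$, $r:=\eta_1/\sqrt{5m}$ and $r_k:=r(1-k/n)$. Let $C_i$ be the convex hull of the closed balls with centres $v_k$ and radii $r_k$, $k\le i$. Let $C:=C_n$. This set is weakly compact. Since $\|v_k-v_l\|^2\le2+4\rho^2\le6$, its diameter is at most $3$.

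Let $S_i$ be the set of probability vectors supported on $\{1,\dots,i\}$. Every $x\in C_i$ can be written as

$$x=v(\alpha)+y,\qquad\alpha\in S_i,\quad\|y\|\le r.\tag{17}$$

Let $x_0$ be the mean of $v_1,\dots,v_j$, and let $u^*$ be the mean of $v_{3j+1},\dots,v_{4j}$. Then

$$\|u^*-x_0\|^2\le2/j+4\rho^2\le5\rho^2.\tag{18}$$

*The operator.* For $x\in H$, let $\pi=\pi(x)\in S_n$ solve

$$\sum_k(\alpha_k-\pi_k)V_k\le0\quad\forall\alpha\in S_n,\qquad\text{where }V_k:=\langle g_k,x-v(\pi)\rangle-\eta_k.\tag{19}$$

Equivalently, $\pi$ is supported on the indices that maximize $V_k$. By (16), this is a strongly monotone affine variational inequality on $S_n$, so it has a unique solution. Define $Bx:=g(\pi(x))$. ◊

**Lemma 5.5.** *In Example 5.4 the following hold.*

(a) *$B$ is monotone, and $\|Bx-Bx'\|\le10\sqrt m\min\{\sqrt m\|x-x'\|,1\}$.*

(b) *For $x\in C_i$, the value $Bx$ is determined by $x$ and the vectors $e_k,f_k$ with $k\le i$.*

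(c) *If $x\in C$ is written as in (17) and $W:=\sum_{k>3j}\alpha_k$, then $\langle Bu^*,x-u^*\rangle\ge\frac13-W$.*

*Proof.* (a) Put $\xi:=\pi(x)-\pi(x')$. Adding the two inequalities (19) and using (16), we get
$$\langle Bx-Bx',x-x'\rangle\ge\langle g(\xi),v(\xi)\rangle\ge\|Bx-Bx'\|^2/(10m).$$
So $B$ is monotone and $10m$-Lipschitz. Also $\|Bx\|\le\sqrt{5m}$.

(b) Write $x$ as in (17). Let $\pi$ solve (19) with $S_i$ in place of $S_n$, and put $\xi:=\alpha-\pi$. Since $|\langle g_k,y\rangle|\le\eta_1$, relations (16) and (19) give
$$\frac{|\xi|_1^2}n\le|\xi|_2^2\le\sum_k\xi_k\eta_k-\langle g(\xi),y\rangle\le2\eta_i|\xi|_1.$$
Hence

$$|\alpha-\pi|_1\le2n\eta_i.\tag{20}$$

By (15), $|\langle g_k,x-v(\pi)\rangle|\le(2n+1)\eta_i$ for every $k$. For $k>i$ we therefore have
$$V_k\le(2n+1)\eta_i-8n\eta_i\le-(2n+2)\eta_i\le V_i.$$
Thus $\pi$ solves the full problem (19), and $\pi=\pi(x)$. The restricted problem involves only $x$ and $g_k,v_k$ with $k\le i$.

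(c) Let $\alpha^*$ be uniform on $\{3j+1,\dots,4j\}$. By (15), $\langle g(\alpha^*),v(\alpha)\rangle\ge-W$, and
$$\langle g(\alpha^*),v(\alpha^*)\rangle\le-\frac{j-1}{2j}+\frac mj\le-\frac38.$$
By (20) with $i=n$, we have $|\alpha^*-\pi(u^*)|_1\le2n\eta_n$. Consequently,
$$\langle Bu^*,x-u^*\rangle\ge\tfrac38-W-4n\eta_n-\eta_1\ge\tfrac13-W.\qquad\square$$

We hide the chain by a random rotation, a standard device for randomized lower bounds [31].

**Lemma 5.6.** *Let $H$ be infinite-dimensional and $\kappa\ge0$. For every feasible $j$-call method, the vectors in Example 5.4 and the selection rule can be chosen so that, on* VI$(B+\kappa(I-x_0),C)$, *the output lies in $C_{2j}$ with probability at least $9/10$.*

*Proof.* Normalize nonzero cost vectors to length one. For a unit cost $c$, let linear minimization over $C_i$ return $v_k-r_kc$, where $k\le i$ is the least index minimizing $\langle c,v_k\rangle-r_k$. For $c=0$, return $x_0$. The answers over $C_i$ and over $C$ agree if

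$$|\langle c,v_l-v_i\rangle|\le r/n\quad\forall l>i.\tag{21}$$

Choose the orthonormal system uniformly at random in a fixed subspace of dimension $d>2n+2$, independently of the seed. Let $\mathcal F_i$ be generated by the seed and by $e_k,f_k$ with $k\le i$.

Consider a modified run, in which call number $t$ is answered over $C_{j+t}$. Let $c_t$ be its cost, with $c_t=0$ if the call is not made. The point $x_0\in C_j$ is $\mathcal F_j$-measurable. By induction and Lemma 5.5 (b), all evaluations before call $t$ take place in $C_{j+t-1}$, and $c_t$ is $\mathcal F_{j+t-1}$-measurable.

Put $i:=j+t$ and let $l>i$. The vector $v_l-v_i$ involves only $e_k,f_k$ with $k\ge i$. Given $\mathcal F_{i-1}$, it is uniform on a sphere of radius at most $\sqrt6$ in a subspace of dimension at least $d-2n$. Hence
$$\mathbb E\langle c_t,v_l-v_i\rangle^2\le6/(d-2n).$$
By Markov's inequality and a union bound, (21) fails at some call with probability at most $6n^4/(r^2(d-2n))$. This is at most $1/10$ for large $d$. If it never fails, the true run equals the modified run, and its output lies in $C_{2j}$. Fubini's theorem now provides a fixed orthonormal system with the stated property. □

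We can now match both upper bounds.

**Theorem 5.7.** *Let $H$ be infinite-dimensional, let $\omega$ be any modulus, and let $D>0$ and $N\ge1$. Fix a feasible $N$-call method.*

(a) *Put $K:=250000$. Let $0<\varepsilon\le D/15$ and $0<\mu\le K^{-2}\omega(D)/D$, and define $\delta$ by $\delta\omega(\delta)=\mu\varepsilon^2$. If*
$$N\le K^{-4}D^2\varepsilon^2/\delta^4,$$
*then there is a problem satisfying both* (i) *and* (ii) *of Theorem 5.1 on which the output $x$ satisfies $\|x-z\|>\varepsilon$ with probability at least $9/10$.*

(b) *There is a problem on which $\operatorname{Gap}(x)\ge\psi(DN^{-1/4})/3240$ with probability at least $9/10$.*

*In both parts, the feasible set has diameter at most $D$, and the operator is monotone and continuous with modulus $\omega$.*

*Proof.* We dilate Example 5.4 by $R:=D/3$. Lemma 5.6 is unaffected by dilation and by positive scaling of the operator. Put $\tau:=R/\sqrt m$. For $\beta>0$ and $x\neq x'$, Lemma 5.5 (a) and (3) give

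$$\|\beta B(x/R)-\beta B(x'/R)\|\le\frac{10\beta R}\tau\min\Big\{\frac{\|x-x'\|}\tau,1\Big\}\le\frac{10\beta R}{\psi(\tau)}\,\omega(\|x-x'\|).\tag{22}$$

(a) We first work in the undilated example. Let $F:=B+(I-x_0)/(10\rho^2)$, and let $z^*$ solve VI$(F,C)$. Write $z^*$ as in (17), define $W$ as in Lemma 5.5 (c), and put $t:=\|z^*-x_0\|$. By that lemma, the monotonicity of $B$ and (18),
$$\frac13-W\le\langle Bz^*,z^*-u^*\rangle\le\frac{\langle z^*-x_0,u^*-z^*\rangle}{10\rho^2}\le\frac{\sqrt5\rho t-t^2}{10\rho^2}\le\frac18.$$
Thus $W\ge5/24$. Since $W\le1$, the same chain gives $t\le5\rho$.

For $2j<k\le3j$, the coefficient of $e_k$ in $v(\alpha)$ is at least $W/m$. It vanishes for $v_1,\dots,v_{2j}$. Also $2r<\rho/120$, because $\rho\ge1/n$ and $r\le(8n)^{-n-1}$. Therefore

$$\|x-z^*\|\ge W\rho-2r>\rho/5\quad\forall x\in C_{2j}.\tag{23}$$

Now choose
$$\rho:=\frac{5\varepsilon}R\le1,\qquad m_0:=\frac{R^2}{(K\delta)^2},\qquad j:=\lfloor\rho^2m_0^2\rfloor,\qquad m:=\frac{\sqrt j}\rho\le m_0.$$
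The bound on $\mu$ gives $\psi(\varepsilon/K)\ge\mu\varepsilon^2$, so $K\delta\le\varepsilon$ and $\rho^2m_0\ge25$. Hence $(j/m)^2=\rho^2j\ge624$, and $12m\le j\le m^2$ as required. Moreover, $\rho^2m_0^2=\frac{25}9D^2\varepsilon^2/(K\delta)^4\ge N$, so $j\ge N$.

On the set $RC$, with anchor $Rx_0$, define $Ax:=\beta F(x/R)$, where $\beta R:=12500\mu\varepsilon^2$. Explicitly,
$$Ax=\beta B(x/R)+50\mu(x-Rx_0).$$
Since $\tau\ge K\delta$, we have $\psi(\tau)\ge K\mu\varepsilon^2=20\beta R$. By (22), the first term has modulus $\omega/2$. So does the second, because $50\mu\le\omega(D)/(2D)$. Thus $A$ has modulus $\omega$ and is $50\mu$-strongly monotone, which gives (i).

The solution is $z=Rz^*$, and $\|z-Rx_0\|\le25\varepsilon$. Adding the variational inequalities for $z$ and $z_\mu$ gives
$$50\mu\|z_\mu-z\|^2\le\mu\langle z_\mu-Rx_0,z-z_\mu\rangle\le\mu\|z-Rx_0\|\,\|z-z_\mu\|.$$
Hence (ii) holds. By Lemma 5.6 and (23), the error exceeds $R\rho/5=\varepsilon$ with probability at least $9/10$.

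(b) Take $m:=12\sqrt N$ and $j:=144N$. On $RC$, let $Ax:=\beta B(x/R)$ with $\beta R:=\psi(\tau)/10$. By (22), $A$ has modulus $\omega$. By Lemma 5.5 (c), every $x\in RC_{2j}$ satisfies
$$\operatorname{Gap}(x)\ge\beta R/3=\psi(\tau)/30.$$
Since $\tau=DN^{-1/4}/\sqrt{108}$, the claim follows from (3) and Lemma 5.6. □

## 6 Final Remarks

Strong convergence to the nearest solution requires neither projections, nor an affine feasible set, nor uniform continuity. On bounded sets, and in the parameter range of Theorem 5.7, its worst-case cost for feasible methods is of order $D^2\varepsilon^2/\delta^4$. For fixed $\mu$, this ranges from $\varepsilon^{-2}$ for Lipschitz operators to $\varepsilon^{-6}$ for operators that are only bounded. The optimal order is attained with zero inertia, so inertial terms can improve this worst-case count by at most a constant factor.

The lower bounds use high-dimensional examples and do not cover methods that evaluate an extension of $A$ outside $C$. We have not optimized the constants or tested the method numerically. We also leave open whether the bound of Theorem 5.1 can be attained without knowing $\mu$, and whether the factor $h_n$ in Theorem 5.2 can be removed while keeping strong convergence.
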